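# Global minimization of the block $q$-ratio sparsity penalty under restricted isometry: a complexity trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when least squares penalized by $\|z\|_{2,1}/\|z\|_{2,q}$ can be minimized globally, within a factor $1+\tau$, in time polynomial in the input length and $1/\tau$. We assume that the signal is block $k$-sparse, the regularization parameter lies above the noise level, and the matrix has the block restricted isometry property of order a large constant times $\max\{k,k^{2-2/q}\}$. For $q=2$, such an algorithm exists for all block lengths if the isometry constant is a fixed number below $1/3$, and the task is NP-hard above $1/3$. For $2<q\le\infty$, it exists for every fixed isometry constant below $1$ if the block lengths are bounded, but one long block makes the task NP-hard for every positive constant. For $1<q<2$, it is NP-hard for every positive constant, even with blocks of length one.

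## 1. Introduction

Compressive sensing seeks a sparse signal $x\in\mathbb R^N$ from measurements $y=Ax+\varepsilon$, where $A\in\mathbb R^{m\times N}$ and typically $m\ll N$ (Foucart and Rauhut, 2013). Besides $\ell_1$-minimization, many non-convex methods are in use. Some have separable penalties, such as MCP (C.-H. Zhang, 2010). Others are scale invariant, such as $\ell_1/\ell_2$ (Rahimi et al., 2019) and the $q$-ratio sparsity (Zhou and Yu, 2020). Related ratio models are treated by Yu and Huang (2026) and Zhao et al. (2026).

If the coordinates are grouped into blocks $x[1],\dots,x[M]$, then $x$ is block $k$-sparse when at most $k$ blocks are nonzero (Eldar et al., 2010). For such signals, Zhou (2021) proposed minimizing the block $q$-ratio sparsity $k_q(z)=r_q(z)^{q/(q-1)}$, where $r_q(z)=\|z\|_{2,1}/\|z\|_{2,q}$. That paper also gave a recovery analysis of the unconstrained model
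$$
\min_{z\in\mathbb R^N}\ F(z):=\tfrac12\|y-Az\|_2^2+\lambda\, r_q(z),\qquad 1<q\le\infty,\quad\lambda>0. \tag{1}
$$

Its error bounds concern global minimizers. Convergence theorems for ratio models, in contrast, concern stationary points (Zeng et al., 2021; Tao, 2022). Global solutions are available in special cases, such as the proximal problem for $\ell_1/\ell_2$ (Tao, 2022) and $\ell_1/\ell_\infty$ minimization over a subspace (Demanet and Hand, 2014). For unrestricted matrices, Tao et al. (2024) proved that $\ell_1/\ell_2$ minimization is strongly NP-hard. These results leave open whether (1) can be solved for the matrices to which the recovery theory applies.

We answer this question, apart from one boundary case. There are three contributions.

1. We give a polynomial-time global approximation scheme for (1) under restricted isometry. For $q=2$ it allows arbitrary block lengths and any fixed isometry constant below $1/3$. For $q>2$ it allows bounded block lengths and any fixed constant below $1$.
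2. We prove that the constant $1/3$, the restriction on block lengths, and the exclusion of $q<2$ are all necessary unless $\mathrm P=\mathrm{NP}$.
3. For $q=2$ and sufficiently small noise and $\lambda$, we bound the recovery error linearly in $\lambda$, with a bias term that vanishes when the $k$ nonzero blocks have equal norms.

For separable penalties, it is known that restricted curvature of the loss can offset concavity of the penalty (C.-H. Zhang, 2010; Loh and Wainwright, 2015), and that repeated convex relaxation can contract the error (T. Zhang, 2010). We use both ideas. A ratio, however, has unbounded curvature. Our main observation is that global optimality itself bounds the concavity that matters.

### 1.1 Organization and Notations

Section 2 states the classification. Section 3 analyzes global minimizers, Section 4 gives the algorithm, and Section 5 proves the hardness results. Section 6 concludes.

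The norm $\|z\|_{2,p}$ is the $\ell_p$ norm of $(\|z[j]\|_2)_{j\le M}$. Blocks may have different lengths, and $d$ is the largest length. The vector $z_S$ agrees with $z$ on the blocks in $S$ and vanishes elsewhere. We write $\mathbf 1$ for an all-ones vector and $u_+$ for the entrywise positive part. We set $r_q(0)=0$ and $F^*=\inf F$. For $z\ne0$ we have $1\le r_q(z)\le M$, and $k_q(z)$ is non-increasing in $q$.

## 2. Global minimization of the block $q$-ratio sparsity

We first specify the instances under consideration.

**Definition 1.** Let $\kappa>1$, $0<\omega\le1$ and $L\ge1$. An instance of (1) is *$(\kappa,\omega,L)$-regular* if there are integers $k\ge1$ and $s\ge L\max\{k,k^{2-2/q}\}$, and a decomposition $y=Ax+\varepsilon$ with $x$ block $k$-sparse, such that

- (R1) $\|u\|_2^2\le\|Au\|_2^2\le\kappa\|u\|_2^2$ for all block $s$-sparse $u$;
- (R2) $\lambda\ge\max\{8\|A^T\varepsilon\|_{2,\infty}\|y\|_2,\ 2\sqrt{\kappa/s}\,\|\varepsilon\|_2^2\}$;
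- (R3) $F^*\le\omega F(0)$.

Rescaling $A$ only rescales the solutions of (1). Thus (R1) is the block restricted isometry property with constant $\delta_s=(\kappa-1)/(\kappa+1)$. Condition (R2) has the form of the tuning condition in Zhou (2021, Theorem 3). Condition (R3) is automatic for $\omega=1$. For $\omega<1$, any other nonnegative convention for $r_q(0)$ gives the same minimizers.

If $I\preceq A^TA\preceq\kappa I$, then every pair $(y,\lambda)$ is $(\kappa,1,L)$-regular. Indeed, take $x$ to be the least squares solution, $k=M$, and $s$ large.

All inputs are rational. A *fully polynomial-time approximation scheme* (FPTAS) returns $z$ with $F(z)\le(1+\tau)F^*$ in time polynomial in the input length and $1/\tau$. It is not given $x$, $\varepsilon$, $k$ or $s$.

**Theorem 1.** *Fix rational $\kappa>1$ and $\omega\in(0,1]$, and fix a rational $q>1$ or $q=\infty$.*

*For a sufficiently large constant $L$, problem (1) has an FPTAS on $(\kappa,\omega,L)$-regular instances in the following cases:*

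1. *$q=2$ and $\omega\kappa<2$, with arbitrary block lengths;*
2. *$2<q\le\infty$, with $d$ bounded by a fixed constant.*

*Unless $\mathrm P=\mathrm{NP}$, for every $L$ it has no FPTAS on these instances in the following cases:*

3. *$1<q<2$ and $d=1$; here some fixed factor $1+\tau_0$ is already NP-hard to attain;*
4. *$q=2$, $\omega\kappa>2$ and $d=1$;*
5. *$2<q\le\infty$, with one block of unrestricted length and all others of length one.*

*Parts 3–5 hold for noiseless instances with $k\le m^{1/C}$ and $m\le N^{1/C}$, for any prescribed constant $C\ge1$.*

**Remark.** For $q=2$ and $\omega=1$, the threshold is $\kappa=2$, that is, $\delta_s=1/3$. When the optimal value is a smaller fraction of $F(0)$, a proportionally larger $\kappa$ is allowed. The boundary $\omega\kappa=2$ is not settled here.

## 3. Recovery analysis

Throughout Sections 3 and 4, let $2\le q\le\infty$, $\rho=k^{1-1/q}$ and $\mu=\|A^T\varepsilon\|_{2,\infty}$. The first lemma is a block form of the transfer principle (Oliveira, 2016), proved by Maurey's sampling argument.

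**Lemma 1.** *If (R1) holds and $s\ge\kappa$, then $\|Az\|_2^2\ge\|z\|_2^2-(\kappa/s)\|z\|_{2,1}^2$ for all $z$.*

**Proof.** Let $z\neq0$ and $Q(u)=\|Au\|_2^2-\|u\|_2^2$. Let $V$ equal $\|z\|_{2,1}z_{\{j\}}/\|z[j]\|_2$ with probability $\|z[j]\|_2/\|z\|_{2,1}$. The mean $\bar V$ of $s$ independent copies is block $s$-sparse. Hence
$$
0\le \mathbb EQ(\bar V)=(1-\tfrac1s)Q(z)+\tfrac1s\mathbb EQ(V)\le(1-\tfrac1s)Q(z)+\tfrac{\kappa-1}{s}\|z\|_{2,1}^2 .
$$
Finally, $(\kappa-1)/(s-1)\le\kappa/s$. ∎

For a nonzero global minimizer $\hat z$, choose a subgradient $g$ of $\|\cdot\|_{2,q}$ at $\hat z$. For $q=\infty$, choose one supported on a single block. Put
$$
\hat r=r_q(\hat z),\qquad \theta=\lambda/\|\hat z\|_{2,q},\qquad \hat\xi=\theta\hat r g .
$$
Since $q\ge2$, we have $\|g\|_2\le1$ and so $\|\hat\xi\|_2\le\theta\hat r$.

**Lemma 2.** *On a regular instance with $L\ge1300\kappa$, the minimum in (1) is attained. For each nonzero minimizer $\hat z$, there is a subgradient $\hat v$ of $\|\cdot\|_{2,1}$ at $\hat z$ with*
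$$
A^T(y-A\hat z)=\theta\hat v-\hat\xi. \tag{2}
$$
*Moreover:*

- *(a) $(1-\omega)\|y\|_2^2\le\|A\hat z\|_2^2\le\|y\|_2^2$ and $2\lambda\hat r\le\omega\|A\hat z\|_2^2$;*
- *(b) $\|\hat z\|_2\le2\|y\|_2$, $\theta\ge4\mu$ and $\hat r\le2\rho$;*
- *(c) the set $T=\{j:\|\hat v[j]\|_2>1/2\}$ contains the block support of $\hat z$, and $|T|\le1296\kappa\rho^2<s$.*

**Proof.** If $F(z)\le F(x)$, then (R2) gives
$$
r_2(z)\le r_q(z)\le\|\varepsilon\|_2^2/(2\lambda)+\rho\le\tfrac12\sqrt{s/\kappa}.
$$
Lemma 1 then gives $\|Az\|_2^2\ge\frac34\|z\|_2^2$. This sublevel set is therefore bounded. Since $F$ is lower semicontinuous, a minimizer exists.

Near $\hat z$, replacing $\|z\|_{2,q}$ by $\langle g,z\rangle$ gives an upper bound for $F$ that is exact at $\hat z$. All directional derivatives of this upper bound at $\hat z$ are nonnegative, which is (2).

(a) Optimality under rescaling gives $\langle y,A\hat z\rangle=\|A\hat z\|_2^2$, so $\|A\hat z\|_2\le\|y\|_2$. Condition (R3) becomes
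$$
2\lambda\hat r\le\|A\hat z\|_2^2-(1-\omega)\|y\|_2^2,
$$
and (a) follows.

(b) The preceding estimates give $\|\hat z\|_2\le2\|y\|_2$, and then (R2) gives $\theta\ge4\mu$. Let $h=\hat z-x$, and let $S$ be the block support of $x$. Comparing $\hat z$ with $x$, as in Zhou (2021), yields
$$
\tfrac12\|Ah\|_2^2\le\langle A^T\varepsilon,h\rangle+\theta\big(r_q(x)\|\hat z\|_{2,q}-\|\hat z\|_{2,1}\big). \tag{3}
$$
The last bracket is at most $\rho\|h\|_{2,q}+2\|h_S\|_{2,1}-\|h\|_{2,1}$. Hence the right side of (3) is at most $\theta(3\rho\|h\|_2-\frac34\|h\|_{2,1})$. Together with Lemma 1, this gives
$$
\|h\|_{2,1}\le4\rho\|h\|_2,\qquad \|Ah\|_2^2\ge\tfrac34\|h\|_2^2,\qquad \|Ah\|_2\le7\theta\rho. \tag{4}
$$
The last term of (3) equals $\lambda(r_q(x)-\hat r)$, so
$$
\lambda(\hat r-\rho)\le4\mu\rho\|h\|_2-\tfrac38\|h\|_2^2\le\tfrac{32}{3}\mu^2\rho^2 .
$$
Also $\lambda(\hat r-\rho)\le\frac12\|y\|_2^2$. The geometric mean of these two upper bounds is at most $3\mu\rho\|y\|_2\le\lambda\rho$. Thus $\hat r\le2\rho$.

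(c) Nonzero blocks of $\hat z$ have $\|\hat v[j]\|_2=1$. To bound $|T|$, we use the usual support count for the lasso (Bickel et al., 2009). By (2), $\theta\hat v-A^T\varepsilon=\hat\xi-A^TAh$. For $T'\subseteq T$ with $|T'|\le s$, it follows that
$$
\tfrac{\theta}{4}\sqrt{|T'|}\le2\theta\rho+7\sqrt\kappa\,\theta\rho\le9\sqrt\kappa\,\theta\rho .
$$
So $|T'|\le1296\kappa\rho^2<s$. Taking $|T'|=\min\{|T|,s\}$ proves (c). ∎

The error bound in Zhou (2021, Theorem 3) has order $\sqrt\lambda$. For $q=2$ and small noise, Lemma 2 gives a linear bound.

**Theorem 2.** *Let $q=2$. Assume (R1) and (R2) with $s\ge1300\kappa k$, and assume $\|\varepsilon\|_2^2+2\lambda\sqrt k\le\|y\|_2^2/(8\kappa)$. With $S$ the block support of $x$, every global minimizer satisfies*
$$
\|\hat z-x\|_2\le4\|(A^T\varepsilon)_S\|_2+5\sqrt{\kappa\,(k-k_2(x))}\,\frac{\lambda}{\|y\|_2}.
$$

**Proof.** Condition (R3) holds with $\omega=1/(8\kappa)$, so $\hat z\ne0$. Lemma 2(a),(c) gives $\theta\le\frac54\sqrt\kappa\,\lambda/\|y\|_2$. Also $\sqrt\kappa\|x\|_2\ge\|y\|_2/2$. Hence $\theta\sqrt k/(2\|x\|_2)\le1/8$.

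Let $h=\hat z-x$, and let $u$ be obtained by normalizing each nonzero block of $x$. Then
$$
\|\hat z\|_2\le\|x\|_2+\frac{\langle x,h\rangle}{\|x\|_2}+\frac{\|h\|_2^2}{2\|x\|_2},\qquad
\|\hat z\|_{2,1}\ge\|x\|_{2,1}+\langle u,h\rangle+\|h_{S^c}\|_{2,1}.
$$
The vector $r_2(x)x/\|x\|_2-u$ has squared norm $|S|-k_2(x)$. Substituting into (3), and using (4) and $\mu\le\theta$, gives
$$
\tfrac38\|h\|_2^2\le\Big(\|(A^T\varepsilon)_S\|_2+\theta\sqrt{k-k_2(x)}\Big)\|h\|_2+\tfrac18\|h\|_2^2 .
$$
The claim follows. ∎

## 4. Algorithms

By (2), $\hat z$ solves a group lasso problem with an additional linear term $\hat\xi$. We show that, outside a bounded number of blocks, $\hat\xi$ is the image of $\hat z$ under a contraction. In cases 1 and 2 of Theorem 1, define
$$
(\nu,K)=\begin{cases}(\omega\kappa/2,\ 0),&q=2,\\ \big(1/2,\ (36(q-1)\kappa)^{q/(q-2)}\big),&2<q<\infty,\\ (1/2,\ 1),&q=\infty.\end{cases}
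$$
Thus $\nu<1$. For a block $u$ and $c>0$, put
$$
\psi_c(u)=\min\{c\|u\|_2^{q-2},\ \nu/(q-1)\}\,u,
$$
and put $\psi_c=0$ if $q=\infty$. This map is continuous, and its Jacobian has norm at most $\nu$ on each of its two pieces. It is therefore $\nu$-Lipschitz.

**Lemma 3.** *In the setting of Lemma 2, let $\hat c=\lambda\hat r/\|\hat z\|_{2,q}^q$ for finite $q$. There is a set $J$ with $|J|\le K$ such that $\hat\xi[j]=\psi_{\hat c}(\hat z[j])$ for all $j\notin J$.*

**Proof.** For $q=\infty$, take the block supporting $g$. For finite $q$, we have $\hat\xi[j]=\hat c\|\hat z[j]\|_2^{q-2}\hat z[j]$.

If $q=2$, Lemma 2(a),(c) gives
$$
\hat c=\frac{\lambda\hat r}{\|\hat z\|_2^2}\le\frac{\omega\|A\hat z\|_2^2}{2\|\hat z\|_2^2}\le\frac{\omega\kappa}{2},
$$
so $J=\emptyset$ works.

Let $2<q<\infty$. Choose a unit vector $u$ supported on one block, with $\langle y-A\hat z,Au\rangle\ge0$. Adding $3\|\hat z\|_{2,q}u$ to $\hat z$ increases the quadratic loss by at most $\frac92\kappa\|\hat z\|_{2,q}^2$. The new ratio is at most $(\hat r+3)/2$. Global optimality therefore gives $\lambda(\hat r-3)\le9\kappa\|\hat z\|_{2,q}^2$. For $\hat r\ge6$ this implies
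$$
\lambda\hat r\le18\kappa\|\hat z\|_{2,q}^2. \tag{5}
$$
For $\hat r<6$, (5) follows from $\lambda\hat r\le\frac12\|A\hat z\|_2^2\le\frac\kappa2\|\hat z\|_{2,1}^2$.

Let $J=\{j:\hat c\|\hat z[j]\|_2^{q-2}>1/(2(q-1))\}$. By (5), each $j\in J$ satisfies $\|\hat z[j]\|_2^q>\|\hat z\|_{2,q}^q/K$. Hence $|J|\le K$. ∎

Fix a rational $\sigma\in(0,1)$ with $\gamma:=\nu/(1-\sigma)^2<1$, and take $L\ge1764\kappa^2/\sigma$. By Lemma 2,
$$
\|\hat z\|_{2,q}\in\mathcal I:=\big[\sqrt{\lambda/(\kappa M)},\ 2\|y\|_2\big]. \tag{6}
$$

**Algorithm 1.** The input is $A,y,\lambda$ and a mesh $\delta\in(0,1)$.

1. Let $\theta'$ and $c'$ range over geometric grids of ratio $1+\delta$ covering $\{\lambda/t:t\in\mathcal I\}$ and $\{\lambda r/t^q:t\in\mathcal I,\ 1\le r\le M\}$. Omit $c'$ if $q=\infty$.
2. Let $J$ range over sets of at most $K$ blocks. Let $b$ range over a $\delta/2$-net of the vectors supported on $J$ with norm at most $M$.
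3. For each choice, define $\Xi(z)[j]=\theta'b[j]$ for $j\in J$, and $\Xi(z)[j]=\psi_{c'}(z[j])$ otherwise. Set $z^0=0$. For $0\le t\le\lceil\log\delta/\log\gamma\rceil$, compute $z^{t+1}$ by minimizing the convex function
$$
G_t(z)=\tfrac12\|y-Az\|_2^2+\theta'\|z\|_{2,1}-\langle\Xi(z^t),z\rangle
$$
over $\|z\|_2\le2\|y\|_2$, to additive accuracy $\zeta=\sigma(\delta\theta')^2/4$.
4. Among $0$ and all final iterates, return one with the smallest value of $F$.

**Proof of Theorem 1, parts 1 and 2.** We may assume that $0$ is not optimal. Fix a minimizer $\hat z$. One choice in the algorithm uses the set $J$ from Lemma 3 and satisfies
$$
\theta'/\theta,\ c'/\hat c\in[1,1+\delta],\qquad\|\theta'b-\hat\xi_J\|_2\le\delta\theta .
$$
For this choice, put $\Delta=\delta M\theta$. The map $\Xi$ is $\nu$-Lipschitz, and
$$
\|\Xi(\hat z)-\hat\xi\|_2\le\delta\theta+\delta\|\hat\xi\|_2\le2\Delta .
$$
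Assume $4\delta M\le1-\gamma$. We prove by induction that
$$
E_t:=\|\Xi(z^t)-\hat\xi\|_2+2\Delta\le\gamma^t\theta\hat r+\frac{4\Delta}{1-\gamma}. \tag{7}
$$
This holds for $t=0$, since $E_0\le\theta\hat r+3\Delta$. It also implies $E_t\le3\theta\rho$.

Suppose that (7) holds at $t$, and let $h=z^{t+1}-\hat z$. By (2) and the definition of $T$,
$$
G_t(z^{t+1})-G_t(\hat z)\ge\tfrac12\|Ah\|_2^2+\tfrac\theta2\|h_{T^c}\|_{2,1}-(E_t-\Delta)\|h\|_2 .
$$
Comparing $z^{t+1}$ with the feasible point $(1-\sigma)z^{t+1}+\sigma\hat z$ gives
$$
G_t(z^{t+1})-G_t(\hat z)\le\zeta/\sigma-\tfrac{1-\sigma}{2}\|Ah\|_2^2 .
$$
Here $\zeta/\sigma\le\Delta^2$. If $\|h\|_2>\Delta$, we conclude that
$$
(1-\sigma)\|Ah\|_2^2+\tfrac\theta2\|h_{T^c}\|_{2,1}\le E_t\|h\|_2. \tag{8}
$$
Consequently,
$$
\|h\|_{2,1}\le(\sqrt{|T|}+6\rho)\|h\|_2\le42\sqrt\kappa\,\rho\|h\|_2 .
$$
Lemma 1 and the choice of $L$ give $\|Ah\|_2^2\ge(1-\sigma)\|h\|_2^2$. By (8),
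$$
\|h\|_2\le E_t/(1-\sigma)^2 .
$$
This also holds when $\|h\|_2\le\Delta$. Therefore $E_{t+1}\le\nu\|h\|_2+4\Delta\le\gamma E_t+4\Delta$, proving (7).

The final iterate is thus $\hat z+h$ with $\|h\|_2=O(\delta M\theta)$. By (6), $\theta^2\le\kappa M\lambda$ and $\theta\le\kappa M\|\hat z\|_{2,q}$. If $\delta M^2$ is small enough, then $\|h\|_2\le\frac12\|\hat z\|_{2,q}$, and the penalty increases by at most $4M\theta\|h\|_2$. By (2), the loss increases by at most $2M\theta\|h\|_2+\kappa M\|h\|_2^2$. Hence
$$
F(\hat z+h)-F^*=O(\delta M^3\lambda)=O(\delta M^3F^*).
$$
It suffices to take $\delta$ to be a small constant multiple of $\min\{\tau,1\}/M^3$.

The geometric grids have polynomial size. Step 2 is trivial for $q=2$. For $q>2$ it has $(M/\delta)^{O(Kd)}$ choices, which is polynomial for fixed $d$. Each convex problem is solved to the stated accuracy in polynomial time by the ellipsoid method (Grötschel et al., 1988). Rounding the iterates to polynomially many bits is absorbed in $\zeta$, and Step 4 only needs values of $F$ to relative accuracy a small multiple of $\tau$. ∎

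## 5. Hardness results

For a graph $\Gamma$ on $n$ vertices, let $E$ be its adjacency matrix, $\alpha(\Gamma)$ its independence number, and $\operatorname{mc}(\Gamma)$ its maximum cut size. We use three known facts.

- **(F1)** For some $c_0>0$, estimating $\operatorname{mc}(\Gamma)$ within $c_0n$ is NP-hard on cubic graphs (Berman and Karpinski, 1999).
- **(F2)** For some $0<\alpha_1<\alpha_2<1$, distinguishing $\alpha(\Gamma)\le\alpha_1n$ from $\alpha(\Gamma)\ge\alpha_2n$ is NP-hard (Berman and Karpinski, 1999). By adding isolated or universal vertices, we can make $(\alpha_1,\alpha_2)$ contain any prescribed number in $(0,1)$.
- **(F3)** For $w\ge0$, we have $w^T(I+E)w\ge\|w\|_1^2/\alpha(\Gamma)$ (Motzkin and Straus, 1965).

We may always assume that $n$ is large.

### 5.1 Passing to compressive instances

Each reduction first constructs an objective
$$
F_P(z,h)=\tfrac12\|G^{1/2}z-G^{-1/2}b\|_2^2+\tfrac a2\|h\|_2^2+\lambda r_q(z,h), \tag{9}
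$$
where $h\in\mathbb R^P$ consists of blocks of length one. All estimates will be uniform in $P$.

**Lemma 4.** *Suppose that the data in (9) have polynomial size in $n$ and are computable to polynomially many bits in polynomial time. Assume that:*

- *$\lambda$, $F_0(0)$ and their reciprocals are polynomially bounded;*
- *$a$ and the spectrum of $G$ lie in a fixed positive interval whose endpoints have ratio less than $\kappa$;*
- *$\min F_0\le\omega_1F_0(0)$ for a fixed $\omega_1<\omega$.*

*For any constants $L,C\ge1$, one can construct in polynomial time a noiseless $(\kappa,\omega,L)$-regular instance with $k\le m^{1/C}$ and $m\le N^{1/C}$. Its optimal value is within $n^{-C}$ of $\min F_P$ for some $P$.*

**Proof.** Following DeVore (2007), take a prime $p$ and a fixed integer $l\ge2C$. Let the columns of $D$ be the normalized indicator vectors of the graphs of polynomials of degree at most $l$ over $\mathbb F_p$. Then $D$ has $p^2$ rows and $P=p^{l+1}$ columns, and
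$$
\big|\|Dh\|_2^2-\|h\|_2^2\big|\le(l/p)\|h\|_1^2. \tag{10}
$$
Set $A=G^{1/2}\oplus\sqrt aD$ and $y=(G^{-1/2}b,0)$. The signal $x=(G^{-1}b,0)$ uses only the original blocks, whose number we call $k$.

For either this objective or $F_P$, a vector with value at most $F_0(0)$ has $r_q\le F_0(0)/\lambda$. Its $r_2$ is polynomially bounded, independently of $p$, because $r_2\le r_q$ for $q\ge2$ and $k_2\le k_q$ for $q<2$. For a sufficiently large polynomial $p$, (10) then bounds its Euclidean norm, and hence its mixed $\ell_1$ norm, by a polynomial independent of $p$. The two objectives differ by at most $\operatorname{poly}(n)/p$ on all such vectors.

Increasing $p$ gives the required accuracy, the size inequalities, and (R3). After a constant rescaling of $A$, (10) also gives (R1) for $s=\lceil Lk^2\rceil$. The same bounds permit rational rounding of the two diagonal parts of $A$, of $G^{-1/2}b$, and of $\lambda$. The first diagonal part stays invertible, so the instance stays noiseless and (R2) holds. ∎

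### 5.2 The case $1<q<2$

A large constant part of the signal makes the ratio act almost separably on the remaining coordinates. Each of those coordinates then has two preferred values. Such encodings are familiar for separable concave penalties (Chen et al., 2014).

**Proof of Theorem 1, part 3.** Fix $\theta\in(0,\omega/4)$, small enough in terms of $q$ for the estimates below. The strictly convex function $\chi(t)=t/2-(\theta/q)t^{q-1}$ on $[0,\infty)$ has its minimum at
$$
t_0=(2\theta(q-1)/q)^{1/(2-q)}\le1 .
$$
Put $p_0=\theta+\chi(t_0)\in(0,\theta)$ and
$$
\phi(t)=\tfrac12t^2-p_0t+\theta|t|-\tfrac\theta q|t|^q .
$$
For $t\ge0$, we have $\phi(t)=t(\chi(t)-\chi(t_0))$ and $\phi(-t)=\phi(t)+2p_0t$. Thus $\phi\ge0$, with zeros exactly at $0$ and $t_0$. It grows linearly near $0$ and quadratically near $t_0$ and at infinity. Hence, for some $c_1>0$,
$$
\phi(t)\ge c_1\operatorname{dist}(t,\{0,t_0\})^2. \tag{11}
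$$

Let $\Gamma$ be cubic, with Laplacian $\mathcal L$, so that $\|\mathcal L\|\le6$. Fix a small $\eta\le1/24$ and set $B=\lceil\eta^{-2/(2-q)}\rceil n$. For $u\in\mathbb R^B$ and $w\in\mathbb R^n$, consider
$$
F_P=\tfrac12\|u-\mathbf1\|_2^2+\tfrac12\|w-p_0\mathbf1\|_2^2-\eta w^T\mathcal Lw+\tfrac12\|h\|_2^2+\theta B^{1/q}r_q(u,w,h).
$$
Since $\mathcal L\mathbf1=0$, this has the form (9), with spectrum in $[1-12\eta,1]$. Its value at $(\mathbf1,0,0)$ is at most $2\theta B$, and its value at zero is at least $B/2$. Lemma 4 therefore applies for small $\eta$.

At a minimizer, put
$$
U=\|u-\mathbf1\|_2,\quad W=\|w\|_2,\quad X=\|(u,w)\|_1/B,\quad Y=\|(u,w)\|_q^q/B .
$$
The bound $F_P\le2\theta B$ gives $U,W\le4\sqrt{\theta B}\le\sqrt B$. Both $|\|u\|_1-B|$ and $|\|u\|_q^q-B|$ are at most $3\sqrt B\,U$. By Hölder's inequality, both $\|w\|_1$ and $\|w\|_q^q$ are at most $\eta\sqrt B\,W$. Therefore
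$$
|X-1|,\ |Y-1|\le3(U+\eta W)/\sqrt B. \tag{12}
$$
For small $\theta$, this implies $X\le qY$ and $Y\ge1/2$.

We first remove $h$. Since $\|h\|_q^q\le\|h\|_1+\|h\|_2^2$,
$$
\Big(1+\frac{\|h\|_q^q}{BY}\Big)^{1/q}\le1+\frac{\|h\|_1}{BX}+\frac{\|h\|_2^2}{qBY}.
$$
The penalty is consequently at least $\theta BXY^{-1/q}-2\theta\|h\|_2^2$. The loss $\frac12\|h\|_2^2$ absorbs the last term.

By convexity of $Y^{-1/q}$,
$$
XY^{-1/q}\ge X-\frac{Y-1}{q}-\frac{(X-1)(Y-1)}{q}.
$$
Use (12) and the inequality $t^q\le1+q(t-1)+(t-1)^2$ for $t\ge0$. With $C_0=\theta B+np_0^2/2$, we obtain
$$
\min F_P\ge C_0+(\tfrac12-19\theta)U^2+\sum_i\phi(w_i)-\eta w^T\mathcal Lw-18\theta\eta^2W^2 .
$$
Write $w=\bar w+e$, where $\bar w\in\{0,t_0\}^n$ is nearest to $w$. Then
$$
w^T\mathcal Lw\le t_0^2\operatorname{mc}(\Gamma)+12\sqrt n\|e\|_2+6\|e\|_2^2,\qquad W^2\le2n+2\|e\|_2^2 .
$$
For small $\eta$, (11) and completion of the square give the lower bound in
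$$
\min F_P=C_0-\eta t_0^2\operatorname{mc}(\Gamma)+O(\eta^2n), \tag{13}
$$
where the implied constant depends only on $q$ and $\theta$.

For the upper bound, take $u=\mathbf1$, $h=0$, and $w\in\{0,t_0\}^n$ encoding a maximum cut. Then $X-1,Y-1\in[0,n/B]$. Taylor expansion of the penalty has error $O(n^2/B)=O(\eta^2n)$, which proves (13).

Fix $\eta$ so that this error is below $\eta t_0^2c_0n/3$. Since $\min F_P=O(n)$, a sufficiently small fixed relative error would estimate $\operatorname{mc}(\Gamma)$ within $c_0n$. Lemma 4 and (F1) finish the proof. ∎

### 5.3 The case $q=2$

**Proof of Theorem 1, part 4.** Since $\omega\kappa>2$, choose rational $\kappa_1<\kappa$ and $\Lambda$ with $1<\Lambda<\omega\kappa_1/2$. On $[0,1]$, define
$$
f(c)=\frac{\kappa_1}{2}\,\frac{1-c^2}{1+(\kappa_1-1)c^2}+\Lambda c .
$$
We have $f(1)=\Lambda<f(0)$ and $f'(1)=\Lambda-1>0$. Its smallest minimizer $c_*$ therefore lies in $(0,1)$, and $f_*:=f(c_*)<\Lambda$. Use (F2) with $\alpha_1<c_*^2<\alpha_2$, and fix $c_1\in(\sqrt{\alpha_1},c_*)$.

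Let $e=n^{-1/2}(\mathbf1,0)\in\mathbb R^{n+P}$, extend $E$ by zeros, and set
$$
H(z)=\tfrac12(z-e)^T\big(I+(\kappa_1-1)ee^T\big)(z-e)+\frac{z^TEz}{2n^2}+\frac{\Lambda}{\sqrt n}\,r_2(z).
$$
This differs from an objective (9) by a computable constant of size $O(1/n)$. The spectrum lies in $[1-1/n,\kappa_1+1/n]$. Also $H(0)=\kappa_1/2$ and $H(e)=\Lambda+O(1/n)$. Thus Lemma 4 applies.

Write $z=tu$ with $t>0$ and $\|u\|_2=1$. Put $c=\langle e,u\rangle$ and $D=\|u\|_1-\sqrt n\,c\ge0$. For $c>0$, the minimum over $t$ of the first term of $H$ is $f(c)-\Lambda c$.

Suppose that $\alpha(\Gamma)\ge\alpha_2n$. By continuity, there is a nonnegative unit vector supported on an independent set with $c=c_*$. Hence $\min H\le f_*$.

Suppose instead that $\alpha(\Gamma)\le\alpha_1n$. It suffices to consider $z$ with $H(z)\le\Lambda$. Such vectors have $t\le t_2$ for a constant $t_2$. The first term of $H$ is at least $\kappa_1/2-\kappa_1tc$, so they also have $c>0$ and $t\ge t_1$ for a constant $t_1>0$. Moreover,
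$$
H(z)\ge f(c)+\frac{\Lambda D}{\sqrt n}+\frac{t^2\,u^TEu}{2n^2}. \tag{14}
$$
If $c\le c_1$, the right side exceeds $f_*$ by a positive constant for large $n$.

If $c>c_1$, let $w$ be the positive part of the first $n$ coordinates of $u$, extended by zeros. Then $\|u-w\|_2\le D$ and $\|w\|_1\ge c_1\sqrt n$. By (F3), $w^TEw\ge c_2:=c_1^2/\alpha_1-1>0$. Thus
$$
u^TEu\ge c_2-2nD .
$$
For large $n$, the term $\Lambda D/\sqrt n$ in (14) absorbs the resulting loss $t_2^2D/n$. Hence $H(z)\ge f_*+c_2t_1^2/(2n^2)$.

The two cases are separated by an inverse polynomial gap, and $f_*$ is a fixed algebraic number. By Lemma 4, an FPTAS would decide (F2). ∎

### 5.4 The case $q>2$ with a long block

Here the minimizer creates one large block whose direction is initially free. A weak coupling makes the choice of that direction hard.

**Proof of Theorem 1, part 5.** Fix a rational $a\in(1,\kappa)$. Let
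$$
\mathcal H(\theta)=\min_u\{\tfrac a2(u-1)^2+\theta|u|\},
$$
with minimizer $\bar u(\theta)=(1-\theta/a)_+$. For a small rational $\Lambda>0$, put $\varphi(t)=t^2/2+\mathcal H(\Lambda/t)$.

For $t\le2\Lambda$, we have $\varphi(t)\ge3/8$. For $t\ge2\Lambda$,
$$
\varphi(t)=\frac{t^2}{2}+\frac\Lambda t-\frac{\Lambda^2}{2at^2},\qquad\varphi''(t)\ge1 .
$$
Also $\varphi(\Lambda^{1/3})\le\frac32\Lambda^{2/3}$. For small $\Lambda$, there is therefore a unique minimizer $t_*$, its value satisfies $\varphi_*<\min\{1/8,\omega/2\}$, and
$$
\varphi(t)-\varphi_*\ge\min\{\tfrac14,\tfrac12(t-t_*)^2\}. \tag{15}
$$
Set $\theta_*=\Lambda/t_*$.

Let $R$ be a symmetric $n\times n$ matrix with $t_*\|R\|\le2\theta_*$, and let $B\ge n^2$ be an integer. Use one block $v\in\mathbb R^n$ and scalar blocks $u\in\mathbb R^B$, $w\in\mathbb R^n$, $h\in\mathbb R^P$. For $z=(v,u,w,h)$ and $\lambda=\Lambda\sqrt B$, define
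$$
H_R(z)=\tfrac12\|v\|_2^2+\tfrac a2\|(u-\mathbf1,w,h)\|_2^2-\langle w,\theta_*\mathbf1+B^{-1/2}Rv\rangle+\lambda r_q(z).
$$
Let $H_*$ be the minimum subject to $w=h=0$. It does not depend on $R$ or $P$. We claim that, for a constant $c>0$,
$$
\min H_R=H_*-\frac{t_*^2}{2a}\max_{\|e\|_2=1}\|(Re)_+\|_2^2+O(nB^{-c}). \tag{16}
$$

*Location of the minimizers.* Taking $\|v\|_2=t_*\sqrt B$ and $u=\bar u(\theta_*)\mathbf1$ shows that $H_*\le B\varphi_*+\Lambda\sqrt B$. Consider any $z$ with $H_R(z)\le H_*$. It is nonzero and has norm $O(\sqrt B)$. Put
$$
t=\|z\|_{2,q}/\sqrt B,\qquad\theta=\Lambda/t,\qquad D=\|(u-\bar u(\theta)\mathbf1,w,h)\|_2 .
$$
Strong convexity in the definition of $\mathcal H$ and the triangle inequality give
$$
H_R(z)\ge\tfrac12\|v\|_2^2+B\mathcal H(\theta)+\tfrac a2D^2-O(\sqrt{nB}),
$$
$$
\|v\|_2\le t\sqrt B\le B^{1/q}+\sqrt{\|v\|_2^2+D^2}.
$$
It follows that
$$
B(\varphi(t)-\varphi_*)+\tfrac{a-1}{2}D^2=O(B^{3/4}+B^{1/2+1/q}).
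$$
Since $q>2$, (15) shows that, for some $c_1>0$,
$$
|t-t_*|+|\theta-\theta_*|+\big|B^{-1/2}\|v\|_2-t_*\big|+B^{-1/2}D=O(B^{-c_1}). \tag{17}
$$

*Lower bound in (16).* Let $z$ minimize $H_R$, and put $z'=(v,u,0,0)$. By (17), $\lambda r_q(z')=O(B)$. For finite $q$,
$$
\frac{\|z'\|_{2,q}}{\|z\|_{2,q}}\ge1-\frac{\|(w,h)\|_q^q}{\|z\|_{2,q}^q}\ge1-O(B^{-1-c_1(q-2)})\|(w,h)\|_2^2 .
$$
For $q=\infty$, the left side equals one. Thus, for some $c\in(0,c_1]$,
$$
H_R(z)\ge H_*+\frac{a-O(B^{-c})}{2}\|w\|_2^2+\theta\|w\|_1-\langle w,\theta_*\mathbf1+B^{-1/2}Rv\rangle .
$$
Since $H_R(z)\le H_*$, this gives $\|w\|_2=O(\sqrt n)$. Replacing the coefficients by their limits in (17) costs $O(nB^{-c})$. The lower bound now follows coordinatewise from
$$
\min_{w\in\mathbb R}\{\tfrac a2w^2+\theta_*(|w|-w)-bw\}=-\frac{b_+^2}{2a},\qquad |b|\le2\theta_* .
$$

*Upper bound in (16).* Take a point attaining $H_*$, and rotate $v$ to a maximizing direction $e$. Add $w=(t_*Re)_+/a$. The penalty increases by at most $\theta\|w\|_1$, so (17) gives the upper bound.

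*The reduction.* Given $\Gamma$, put $W=\mathbf1\mathbf1^T-nE+n^2I$. Then $0\preceq W\preceq3n^2I$. By (F3),
$$
\max_{w\ge0,\ \|w\|_2=1}w^TWw=n^2+\alpha(\Gamma),
$$
with equality at the normalized indicator of a maximum independent set. Take $R=\theta_*W^{1/2}/(nt_*)$. Exchanging two maxima gives
$$
\max_{\|e\|_2=1}\|(Re)_+\|_2=\max_{w\ge0,\ \|w\|_2\le1}\|Rw\|_2 .
$$
Applying (16) to this $R$ and to the zero matrix, we obtain
$$
\min H_0-\min H_R=\frac{\theta_*^2}{2an^2}\big(n^2+\alpha(\Gamma)\big)+O(nB^{-c}).
$$
Choose $B$ to be a sufficiently large power of $n$.

Both objectives differ from the form (9) by computable constants of size $O(n)$. Their spectra lie within $O(B^{-1/2})$ of $[1,a]$. Their values at zero are $aB/2$, while $H_*\le B\varphi_*+\Lambda\sqrt B$. Hence Lemma 4 applies to both, and two calls to an FPTAS would determine $\alpha(\Gamma)$. ∎

## 6. Conclusion

Under restricted isometry, with $\lambda$ above the noise level, the complexity of the unconstrained block $q$-ratio model changes at $q=2$. Unless $\mathrm P=\mathrm{NP}$, this is the only exponent in $(1,\infty]$ that permits an FPTAS for arbitrary block lengths at some positive isometry constant, and its threshold is $\delta_s=1/3$. Larger exponents are tractable for bounded blocks, because global optimality confines the troublesome concavity to boundedly many of them.

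The hardness results concern worst-case objective values. They do not rule out good recovery by local methods for $q<2$. The boundary $\omega\kappa=2$ and the complexity for random matrices outside the tractable cases remain open.

## References

Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *ICALP 1999*, LNCS 1644, 200–209.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732.

Chen, X., Ge, D., Wang, Z., and Ye, Y. (2014). Complexity of unconstrained $L_2$-$L_p$ minimization. *Mathematical Programming*, 143:371–383.

Demanet, L. and Hand, P. (2014). Scaling law for recovering the sparsest element in a subspace. *Information and Inference*, 3:295–309.

DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23:918–925.

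Eldar, Y. C., Kuppinger, P., and Bölcskei, H. (2010). Block-sparse signals: Uncertainty relations and efficient recovery. *IEEE Transactions on Signal Processing*, 58:3042–3054.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194.

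Rahimi, Y., Wang, C., Dong, H., and Lou, Y. (2019). A scale-invariant approach for sparse signal recovery. *SIAM Journal on Scientific Computing*, 41:A3649–A3672.

Tao, M. (2022). Minimization of $L_1$ over $L_2$ for sparse signal recovery with convergence guarantee. *SIAM Journal on Scientific Computing*, 44:A770–A797.

Tao, M., Zhang, X.-P., and Zhao, Y.-B. (2024). On NP-hardness of $L_1/L_2$ minimization and bound theory of nonzero entries in solutions. arXiv preprint.

Yu, L. and Huang, N. (2026). Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: Theory and algorithm. arXiv:2605.25397.

Zeng, L., Yu, P., and Pong, T. K. (2021). Analysis and algorithms for some compressed sensing models based on L1/L2 minimization. *SIAM Journal on Optimization*, 31:1576–1603.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38:894–942.

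Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 11:1081–1107.

Zhao, Y., Hu, Y., and Wang, H. (2026). A unified fractional regularization framework for sparse recovery. arXiv:2604.23184.

Zhou, Z. (2021). Block sparse signal recovery via minimizing the block $q$-ratio sparsity. arXiv:2103.07145.

Zhou, Z. and Yu, J. (2020). Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery. arXiv:2010.03402.
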